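# Limits on Decomposing the Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feelders showed that the isotonic regression can be computed separately on the connected components of the violation graph. We ask how much further it can be split when all weights are equal. For every fixed $\eta>0$, it is NP-hard to find an exact decomposition of $n$ points into parts of size at most $(1-\eta)n$, even if one into parts of bounded size exists. For decompositions that use only the ranking of the data, as the violation graph does, this remains true when a small constant relative error, depending on $\eta$, is allowed. Both results hold for the product order on $\mathbb R^6$, and the second needs only three distinct labels. Without any complexity assumption, we give rankings on a total order for which every nontrivial partition has worst-case relative squared error at least $1/7$. An error of at most $1/2$ is always attainable with parts of size at most two.

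## 1 Introduction

Feelders [5] proved that the isotonic regression splits into independent problems, one for each connected component of the violation graph. This decomposition is exact and easy to find. It also uses only comparisons between the data, so it serves every numerical coding of a set of ordinal labels. But it gains nothing when the violation graph is connected, although much finer decompositions may exist.

We show that, unless P = NP, no efficient method does appreciably better in the worst case. On instances that decompose into parts of bounded size, it is hard to avoid a part containing almost all the points. For methods based on comparisons, allowing a small error does not help.

Other exact decompositions [8, 12] use the numerical data to split recursively along level sets of the solution. Stout [13] also builds regression algorithms on the violating pairs. For absolute loss, Berman et al. [3] show that the optimal error is accounted for by a matching of violating pairs, that is, by parts of size two. We know of no earlier lower bound of the present kind for least squares. Our bounds concern the partition; the regression itself is computable in polynomial time [12].

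## 2 The isotonic regression

Let $(X,\preceq)$ be a partial order on $n$ points, and let $g:X\to\mathbb R$. A function $f$ is *isotonic* if $f(x)\le f(y)$ whenever $x\preceq y$. The *isotonic regression* $g^*$ is the unique isotonic function minimizing
$$\|g-f\|^2=\sum_{x\in X}(g(x)-f(x))^2;$$
see [11]. A *flow* assigns a number $\varphi(x,y)\ge0$ to each pair $x\prec y$, which we think of as sent from $x$ to $y$. The Karush–Kuhn–Tucker conditions take the following standard form.

**Lemma 1.** *An isotonic $f$ equals $g^*$ if and only if there is a flow, positive only on pairs with $f(x)=f(y)$, whose net outflow at every $x$ is $g(x)-f(x)$.*

For a partition $\pi$ of $X$, let $g^\pi$ be the union of the isotonic regressions on its parts, each with the induced order. We call $\pi$ *exact* for $g$ if $g^\pi=g^*$.

The *violation graph* joins $x$ and $y$ when $x\prec y$ and $g(x)>g(y)$. By [5], its connected components form an exact partition. In particular, a point that takes part in no violation keeps its value.

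The theorem in [5] allows arbitrary positive weights in the sum of squares. Nothing finer can be exact for all weights. Indeed, if $\pi$ separates a violating pair, give these two points weight one and let the other weights tend to zero. Then $g^\pi$ tends to $g$ on the pair, and so fails to be isotonic. We therefore keep all weights equal to one.

The *ranking* of $g$ records the outcomes of all comparisons between its values, including ties. Given a ranking, the *error* $e(\pi)$ is the least $e\ge0$ such that
$$\|g^\pi-g^*\|^2\le e\,\|g-g^*\|^2 \tag{1}$$
for every $g$ with that ranking. The components of the violation graph have error $0$. The partition into single points has error $1$ if there is any violation. Since $g^*$ and $g^\pi$ are continuous in $g$, inequality (1) extends to limits of functions with the given ranking. These include the indicator functions of the sets $\{x:g(x)\ge t\}$.

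## 3 Hardness of decomposition

We reduce from constraint satisfaction. A *constraint system* has a set $U$ of $N$ variables with values in $\{1,\dots,k\}$, and a list of constraints. Each constraint names an ordered pair of variables, possibly equal, and forbids some pairs of values. The system is *$\delta$-unsatisfiable* if no assignment satisfies more than a fraction $\delta$ of the constraints.

The next lemma combines known results. Its expander step is the fortification construction of Moshkovitz [9], in the spectral form of [4].

**Lemma 2.** *For every $\delta\in(0,1)$ there are $k$ and $\Delta$ such that it is NP-hard to distinguish satisfiable from $\delta$-unsatisfiable systems with the following properties.*

1. *Every variable is first in exactly $\Delta$ constraints and second in exactly $\Delta$.*
2. *The constraint graph is connected. For every $S\subseteq U$, the fraction of constraints with both variables in $S$ is at most $(|S|/N)^2+\delta|S|/N$.*
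3. *Every constraint forbids all pairs that contain the value $k$.*

**Proof:** By [2, 6, 10], the distinction is NP-hard for systems on biregular bipartite graphs whose degrees and number of values depend only on $\delta$. Replace each variable by as many copies as its degree, and impose each constraint between all copies of its two variables. This preserves the best satisfiable fraction, as is seen by choosing a random copy of each variable. The resulting graph $G$ is regular and has no loops.

On the same vertex set take a regular graph $H$ of constant degree, whose normalized adjacency matrix has norm at most $\delta$ on the vectors with sum zero. For all large $N$, such a graph can be constructed in polynomial time [1].

In the new system, a value of $u$ proposes an old value for each $H$-neighbour of $u$. There is a constraint on $(u,u')$ for each walk $u,t,t',u'$ whose steps lie in $H$, $G$ and $H$ respectively. It requires that the proposals of $u$ for $t$ and of $u'$ for $t'$ satisfy the old constraint on $t,t'$.

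Satisfiability is preserved. Conversely, given a new assignment, let each $t$ independently adopt the proposal of a random $H$-neighbour. The expected fraction of satisfied old constraints equals the fraction of satisfied new ones. So $\delta$-unsatisfiability is preserved too.

Property 1 follows from regularity. The new normalized adjacency matrix is the product of those of $H$, $G$ and $H$. It has norm at most $\delta$ on the vectors with sum zero. This gives connectivity, and splitting the indicator of $S$ into its mean and the remainder gives the bound in property 2. For property 3, add one value that violates every constraint. □

We now turn such a system into a partial order. As in the conflict graph of [7], incompatible choices will be joined to each other. Put
$$m_0=2k+2\Delta k^2,\qquad m=K+m_0,$$
where $K\ge m_0/\delta$ is a fixed even integer.

**The gadgets.** For each variable $u$ we build a directed graph, its *gadget*. It has a *spine*, which is a directed path with nodes numbered $1,\dots,K+2k$. For each value $i$, a *return path* leads from spine node $K+k+i$ to spine node $i$.

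The inner nodes of the return paths are created as follows. For each constraint on $(u,u')$ and each pair $(i,j)$ it forbids, place one new node on return path $i$ of $u$ and one on return path $j$ of $u'$. These two nodes form a *couple*. By property 3, every return path has an inner node. The nodes of each spine are also divided into couples, consecutively.

Finally, put a loop on every node except spine node $k+1$, which we call $z_u$. A gadget has at most $m$ nodes. There are exactly $k$ directed cycles through $z_u$, one for each return path. We call them the *rings* of $u$. Every ring contains the $K$ middle nodes of the spine.

**The order.** Each node $v$ contributes three points $b_v,p_v,q_v$. Each couple $C$ contributes a point $a_C$ and three *private* points. The strict relations are:

- $b_v\prec p_v$ for every node $v$;
- $b_v\prec q_{v'}$ for every arc $v\to v'$, loops included;
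- $a_C\prec y$ when $y$ is a private point of $C$, or $y\in\{p_v,q_v\}$ with $v\in C$.

The points of types $a$ and $b$ are minimal. The others are maximal, and we call them *sinks*. The ten points belonging to a couple and its two nodes form a *cell*, so $n\le5mN$. A cell *meets* a ring or a gadget if one of its two nodes lies there.

Our data will be larger on every minimal point than on every sink, so every pair $x\prec y$ is a violation. The violation graph is then connected. Each cell is connected, the arcs connect the cells meeting a gadget, and the couples connect the gadgets by properties 2 and 3.

**Lemma 3.** *This order can be embedded in the product order on $\mathbb R^6$ in polynomial time.*

**Proof:** We make three lists of the sinks.

1. List them cell by cell.
2. For each return path, list $q_v,p_v$ for its successive inner nodes $v$, followed by the point $q$ of the spine node where it ends.
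3. For each spine, list $q_v,p_v$ for its successive nodes $v$. If a return path leaves $v$, insert the point $q$ of its first inner node directly after $p_v$.

No list repeats a sink. Append the missing sinks to each list in any order.

The sinks above $a_C$ form an interval of the first list. Those above $b_v$ form an interval of the third list if $v$ is on a spine, and of the second otherwise. Represent a sink by its triple of positions, regarded as a degenerate box in $\mathbb R^3$. Represent a minimal point by the box that has its interval in the corresponding direction and $[0,n+1]$ in the other two.

The boxes of two minimal points are never nested. If they use different lists, each is wider than the other in some direction. If they use the same list, each contains a private point or a point $p_v$ that the other lacks. Thus $x\preceq y$ exactly when the box of $x$ contains that of $y$. Take the three lower endpoints and the three negated upper endpoints as coordinates. □

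An assignment chooses one ring for each variable. It defines a permutation $\sigma$ of the nodes, which advances each node of a chosen ring one step and fixes all other nodes. Every $v\to\sigma(v)$ is an arc, so $b_v\prec q_{\sigma(v)}$.

**Lemma 4.** *If the assignment satisfies the system, there is a partition into parts of at most $10m$ points that separates no cell and no pair $b_v,q_{\sigma(v)}$.*

**Proof:** For each variable, form a part from the cells that meet its chosen ring. These parts are disjoint, since a couple on two chosen rings would represent a violated constraint. Make every remaining cell a part of its own. □

We say that a partition *captures* $u$ if, for some ring of $u$, all cells meeting that ring lie in a single part.

**Lemma 5.** *If the system is $\delta$-unsatisfiable and $\pi$ captures at least $(1-\delta)N$ variables, then some part of $\pi$ has at least $(1-5\delta)n$ points.*

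**Proof:** Give each captured variable the value of a ring that witnesses its capture, and give the other variables any value. Group the captured variables by the part containing the cells of their rings.

By property 1, at least a fraction $1-3\delta$ of the constraints are violated and involve only captured variables. For each such constraint some cell meets both chosen rings, so its variables are in the same group.

Let the largest group have $\mu N$ variables. Summing property 2 over the groups gives $1-3\delta\le\mu+\delta$. For each variable in this group, the corresponding part contains at least $5K$ points from the cells of its spine. Its share of all points is therefore at least
$$\frac{\mu K}{m}\ge\frac{1-4\delta}{1+\delta}\ge1-5\delta.\qquad\square$$

**Lemma 6.** *Suppose that $\pi$ separates no cell meeting the gadget of $u$, but does not capture $u$. Let $\varphi$ be a flow that stays within the parts. Then, for some $1\le j\le m$, there are $j$ points of type $b$ in this gadget whose entire outflow goes to $2j-1$ of its points of types $p$ and $q$.*

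**Proof:** Call an arc $v\to v'$ used if $\varphi(b_v,q_{v'})>0$. The cells at the two ends of a used arc of the gadget lie in the same part. Let $R$ be the set of nodes reachable from $z_u$ by a nonempty walk of used arcs. If $z_u\in R$, then some ring consists of used arcs, and $u$ is captured. So $z_u\notin R$.

The points $b_v$ with $v\in R\cup\{z_u\}$ send flow only to their own points $p_v$ and to the points $q_{v'}$ with $v'\in R$. Take $j=|R|+1$. □

We can now prove the two main results. The first places no restriction on the use of the numerical data.

**Theorem 1.** *For every $\eta\in(0,1)$ there is an integer $s$ with the following property. Given $n$ points in the product order on $\mathbb R^6$ and rational data $g$, written in binary, with a connected violation graph, it is NP-hard to distinguish between these cases:*

*(a) some exact partition has all parts of size at most $s$;*

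*(b) every exact partition has a part of size greater than $(1-\eta)n$.*

**Proof:** Use the construction with $\delta=\eta/6$, and put $s=10m$. Number the couples $1,2,\dots$, and let $\theta_C=10^{-i-1}$ for the $i$-th couple. On the cell of $C$ put
$$g(a_C)=4+4\theta_C,\qquad g(b_v)=3,\qquad g(p_v)=g(q_v)=-\theta_C,$$
and $g=0$ on the private points.

Take any assignment, with permutation $\sigma$. Let $a_C$ send $1$ to each of its private points and $\theta_C$ to each of its other four sinks. Let $b_v$ send $1$ to $p_v$ and $1$ to $q_{\sigma(v)}$. The net outflow is $g-1$, so $g^*\equiv1$ by Lemma 1.

If the assignment satisfies the system, this flow stays within the parts given by Lemma 4. Applying Lemma 1 to each part proves (a).

Now let the system be $\delta$-unsatisfiable, and let $\pi$ be exact. Then some flow within the parts has net outflow $g-1$. For every part $Y$,
$$0=\sum_{x\in Y}(g(x)-1)=I+\sum_C c_C\theta_C.$$
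Here $I$ is an integer, and $c_C$ is $4\,|Y\cap\{a_C\}|$ minus the number of points of types $p$ and $q$ that $Y$ takes from the cell of $C$.

Since $|c_C|\le4$, the last sum has absolute value less than one, so $I=0$. Its first nonzero term would outweigh all later terms together, so every $c_C$ is zero. Hence $a_C$ lies in the same part as the four points of types $p$ and $q$ in its cell.

Each private point must receive $1$ from $a_C$, and so lies in that part too. This leaves $a_C$ only $4\theta_C$ to send elsewhere. As $p_v$ receives more than $1$, it receives flow from $b_v$. Thus no cell is separated.

If some variable were not captured, Lemma 6 would give $j$ points that send a total of $2j$ to sinks receiving at most
$$2j-1+4\sum_C\theta_C<2j.$$
So all variables are captured, and Lemma 5 gives (b). □

This proof depends on very small differences in the data. For partitions based on the ranking, three labels suffice, and the conclusion survives a constant error.

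**Theorem 2.** *For every $\eta\in(0,1)$ there are an integer $s$ and a rational $\varepsilon>0$ with the following property. Given $n$ points in the product order on $\mathbb R^6$ and a ranking with three levels and a connected violation graph, it is NP-hard to distinguish between these cases:*

*(a) some partition with error $0$ has all parts of size at most $s$;*

*(b) every partition with error at most $\varepsilon$ has a part of size greater than $(1-\eta)n$.*

**Proof:** Take $\delta$ and $s$ as before, and put
$$\gamma=\frac1{9m}\le\frac1{24},\qquad \varepsilon=\frac{\delta\gamma^2}{20m}.$$
Rank all points of type $a$ highest, all points of type $b$ in the middle, and all sinks lowest.

We first determine $g^*$ for any $g$ that is constant on each level. Let $P$ be the ten-point order on one cell in which the only arcs are the two loops. By uniqueness, the regression $f$ on $P$ is invariant under exchanging the two nodes and permuting the private points. So it depends only on the type of a point: $a$, $b$, $p$, $q$ or private. By averaging over these symmetries, the flow of Lemma 1 can be taken to depend only on the types of its endpoints.

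Take any assignment. Copy $f$ and this flow to every cell of $X$, but send the flow from type $b$ to type $q$ along the pairs $b_v\prec q_{\sigma(v)}$. Since $\sigma$ is a permutation, the net outflows are unchanged. The copied function is isotonic, because every relation of $X$ joins two types that are related in $P$. Hence it is $g^*$.

For a satisfying assignment the flow stays within the parts of Lemma 4, whatever the values of the three levels. This proves (a).

Now let the system be $\delta$-unsatisfiable, and let $e(\pi)\le\varepsilon$. Let $g_0$ be the indicator of the points of type $a$, and $g_1$ the indicator of the points of types $a$ and $b$. Solving on $P$ gives the following values.

| Type | $a$ | private | $b$ | $p$, $q$ |
|---|---|---|---|---|
| $g_0^*$ | $1/8$ | $1/8$ | $0$ | $1/8$ |
| $g_1^*$ | $1/4$ | $1/4$ | $1/3$ | $1/3$ |

From (1) we obtain
$$\|g_i^\pi-g_i^*\|^2\le\varepsilon n\qquad(i=0,1), \tag{2}$$
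and this is all we use about $\pi$.

Call a point *bad* if $|g_i^\pi-g_i^*|\ge\gamma$ there for some $i$. Call a variable *good* if no cell meeting its gadget contains a bad point. There are at most $2\varepsilon n/\gamma^2$ bad points, and each cell meets at most two gadgets. So all but at most $4\varepsilon n/\gamma^2\le\delta N$ variables are good. By Lemma 5, it remains to show that every good variable $u$ is captured.

Consider the cell of a couple $C$ meeting the gadget of $u$. A sink of this cell that is separated from $a_C$ has no violation of $g_0$ within its part. It would keep the value $0$ and be bad. So all seven sinks lie in the part of $a_C$.

Next apply Lemma 1 to $g_1$ on each part. This gives a flow $\varphi$ within the parts. For $v\in C$,
$$g_1^\pi(a_C)<\tfrac14+\gamma\le\tfrac13-\gamma<g_1^\pi(p_v).$$
Thus $p_v$ receives positive flow, none of it from $a_C$. It must come from $b_v$, so the cell is not separated.

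In this gadget, every point of type $b$ sends more than $2/3-\gamma$, and every point of type $p$ or $q$ receives less than $1/3+\gamma$. If $u$ were not captured, Lemma 6 would give
$$j\left(\tfrac23-\gamma\right)<(2j-1)\left(\tfrac13+\gamma\right)$$
for some $j\le m$. Then $1/3<(3j-1)\gamma<3m\gamma=1/3$, a contradiction. □

**Corollary 1.** *Fix $\eta$, and let $s$ and $\varepsilon$ be as above. Unless P = NP, no polynomial-time algorithm finds an exact partition with parts of size at most $(1-\eta)n$ on all instances in case (a) of Theorem 1. The same holds for partitions with error at most $\varepsilon$ on the instances in case (a) of Theorem 2.*

**Proof:** Run the algorithm on the constructed instance, stopping at its time bound. Check the sizes of the parts, and check exactness or (2), respectively. This takes polynomial time. The checks succeed for satisfiable systems and, by the proofs above, fail for $\delta$-unsatisfiable ones. □

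## 4 Examples

On a total order, consider the ranking of the sequence
$$6,\,1,\quad 9,\,4,\quad 12,\,7,\quad 15,\,10,\ \dots$$
The first entry of each pair exceeds the second entry of that pair and of the next, so the violation graph is connected. For all data with this ranking, however, the pair averages increase. The partition into pairs therefore has error $0$. Thus the components can be too large by a factor $n/2$.

As a second example, insert one point between consecutive pairs:
$$6,\,1,\,\mathbf 5,\,9,\,4,\,\mathbf 8,\,12,\,7,\,\mathbf{11},\,15,\,10,\ \dots$$
Now no split is even approximately correct.

**Theorem 3.** *For every $n=3\ell+2$ with $\ell\ge1$, there is a ranking without ties on the total order $x_1\prec\dots\prec x_n$ for which every partition with at least two parts has error at least $1/7$.*

**Proof:** Rank $x_{3i-2},x_{3i-1},x_{3i}$ according to the numbers $3i+3$, $3i-2$, $3i+2$, as above. Fix $1\le i\le\ell$, and let $g$ be the indicator of the numbers that are at least $3i+3$.

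On the window $x_{3i-2},\dots,x_{3i+2}$, the function $g$ is $(1,0,0,1,0)$. It is $0$ before the window and $1$ after it. The outside points take part in no violation, so by [5] we may ignore them in every part. On the window,
$$g^*=\left(\tfrac13,\tfrac13,\tfrac13,\tfrac12,\tfrac12\right),\qquad\|g-g^*\|^2=\tfrac76.$$

Suppose that the first three points of the window are not in one part. We claim that $\|g^\pi-g^*\|^2\ge1/6$. If the second or third point is separated from the first, it keeps the value $0$ and contributes $1/9$. If both are separated, the claim follows.

Otherwise the part of the first point has window data $(1,0)$, $(1,0,1)$, $(1,0,1,0)$ or $(1,0,0)$. In the first three cases its first two points receive the value $1/2$, for a total of at least $1/9+2/36=1/6$. In the last case the fourth point of the window is separated from the fifth. It keeps the value $1$ and contributes $1/4$. This proves the claim.

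So $e(\pi)<1/7$ forces $x_{3i-2},x_{3i-1},x_{3i}$ into one part. The threshold $3i+2$ gives the window $(1,0,1,1,0)$, again with zeros before it and ones after it. This is the previous window reversed, with $0$ and $1$ exchanged. It therefore forces $x_{3i},x_{3i+1},x_{3i+2}$ into one part. As $i$ ranges from $1$ to $\ell$, these triples connect all of $X$. □

The constant $1/7$ cannot be raised above $1/2$, as the following consequence of [3] shows.

**Proposition 1.** *For every partial order and ranking, a partition with parts of size at most two and error at most $1/2$ can be found in polynomial time.*

**Proof:** Code the ranking by consecutive integers $r(x)$. Let $M$ be a maximum weight matching in the violation graph, where the pair $x\prec y$ has weight $r(x)-r(y)$. Let $\pi$ consist of the pairs of $M$ and the remaining single points.

By [3], the weight of $M$ equals the minimum of $\sum_x|r(x)-h(x)|$ over isotonic $h$. Each matched pair contributes at least its weight to this sum. A minimizer $h$ therefore equals $r$ at unmatched points, and satisfies $r(y)\le h(x)=h(y)\le r(x)$ on each pair.

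Any $g$ with the given ranking is $\psi\circ r$ for an increasing $\psi:\mathbb R\to\mathbb R$. Since $\psi\circ h$ is isotonic,
$$\|g-g^*\|^2\le\|g-\psi\circ h\|^2\le\sum_{(x,y)\in M}(g(x)-g(y))^2=2\|g-g^\pi\|^2.$$
Finally, $g^\pi$ is the projection of $g$ onto a closed convex set containing $g^*$. Hence
$$\|g^\pi-g^*\|^2\le\|g-g^*\|^2-\|g-g^\pi\|^2\le\tfrac12\|g-g^*\|^2.\qquad\square$$

## 5 Conclusion

With equal weights, a connected violation graph can conceal an exact decomposition into parts of bounded size. Unless P = NP, no efficient method can always use this fact to remove a fixed fraction of the points from the largest part. For methods that use only comparisons, the same holds when a sufficiently small constant error is allowed. Regardless of running time, the least error that such methods can guarantee with parts of any fixed size $s\ge2$ lies between $1/7$ and $1/2$. We leave its exact value open.
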